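# Lock-In and Error Rates for Sequential Reinforcement Learning in Signaling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Shearer (2025) introduced sequential reinforcement learning (SRL) for the Lewis signaling game (LSG). His optimality theorem treats 2 states and 2 signals, and assumes that all urn proportions converge to 0 or 1. We study a stronger conclusion, *lock-in*: from some time on, only one signaling system is rewarded. With no convergence assumption, we prove that SRL locks in almost surely in every $2\times2$ LSG. It also locks in with probability tending to 1 in $N\times N$ LSGs as $N\to\infty$, provided state probabilities and initial counts are of order $1/N$. For arbitrary numbers of states and signals, we show that lock-in is almost surely equivalent to each of three apparently weaker conditions. In a square game, one of these asks only that every state have a long-run success rate above one half. Square games also obey a dichotomy: almost surely, failures grow either as $\Lambda\log n$, for an explicit random $\Lambda$, or linearly. Almost sure lock-in for fixed $N\ge3$ remains open.

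**Keywords:** Lewis Signaling Game; Reinforcement Learning; Urn Models; Optimal Signaling Systems; Convergence Rates

## Introduction

In the Lewis signaling game (Lewis, 1969), a sender sees a random state of nature and sends a signal. A receiver sees the signal and picks an action. Both are paid when the action matches the state. With equally many states and signals, the optimal strategies are the *signaling systems*, which pair states and signals bijectively. A basic question is whether players find such a system merely by repeating what has worked. The standard model of this behavior is an urn that gains a ball after each success (Roth & Erev, 1995).

### Convergence to suboptimal systems

The usual urn rule, Model A below, learns to signal with 2 equiprobable states and 2 signals (Argiento, Pemantle, Skyrms, & Volkov, 2009). In larger games it has a positive probability of pooling several states on one signal (Hu, Skyrms, & Tarrès, 2011).

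Shearer (2025) proposed Model B, in which each player considers options one at a time. A related rule for speakers appears in Wechsler, Shearer, and Erk (2025). Shearer announces almost sure convergence to a signaling system in every $N\times N$ LSG and supports this with simulations. Both theorems in his appendix, however, assume that every urn proportion converges to 0 or 1. Under that assumption he derives optimality for $N=2$ and remarks that the argument extends to larger $N$. Mixed limits and failure to converge are not excluded, and no convergence rate is stated. We know of no later proof. These are the questions we take up.

## Reinforcement learning models for LSGs

There are $N\ge2$ states with probabilities $p_i>0$, one action for each state, and $M\ge2$ signals. Put $K=\min(N,M)$ and $p_{\min}=\min_i p_i$.

**Model A** The sender keeps an urn of signals for each state, and the receiver keeps an urn of actions for each signal. Each player makes one draw.

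**Model B** The sender keeps an urn for each signal $j$, with $c_{ij}$ balls of type $i$. In state $i$ she draws with replacement from urns $1,2,\ldots$ and sends the first signal whose urn yields type $i$. The receiver keeps an urn for each action $i$, with $d_{ij}$ balls of type $j$. On hearing $j$ he likewise takes the first action whose urn yields type $j$. The game fails if either player runs out of urns. If state $i$ is communicated by signal $j$, then *cell* $(i,j)$ is *rewarded*: both $c_{ij}$ and $d_{ij}$ increase by 1. Initial counts are arbitrary positive numbers.

**Lateral inhibition** We call the sender's urns *columns* and the receiver's urns *rows*. Their totals are $C_j=\sum_i c_{ij}$ and $D_i=\sum_j d_{ij}$. Following Shearer, set

$$x_{ij}=\frac{c_{ij}}{C_j},\qquad y_{ij}=\frac{d_{ij}}{D_i},\qquad U_{ij}=\prod_{j'<j}(1-x_{ij'}),\qquad V_{ij}=\prod_{i'<i}(1-y_{i'j}).$$

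The players' strategies are $\sigma_{ij}=x_{ij}U_{ij}$ and $\rho_{ij}=y_{ij}V_{ij}$. Cell $(i,j)$ is rewarded with probability

$$p_{ij}=p_i\sigma_{ij}\rho_{ij}.$$

Through $U$ and $V$, a cell inhibits the later cells in its row and column.

## Theoretical Results for Model B

A cell or urn is *live* if it is rewarded infinitely often. Model B *locks in* if its live cells are exactly $(i,\pi(i))$, $i\le K$, for a permutation $\pi$ of $\{1,\ldots,K\}$. Formal statements and proofs are in the appendix.

**Criteria for lock-in** In every $N\times M$ game, each of the following is almost surely equivalent to lock-in (Theorem 1).

- The strategies converge to deterministic ones.
- Each of the first $K$ states has a long-run success rate above one half, using the first $K$ signals.
- The urn proportions converge, possibly to mixed limits, and every live urn is rewarded with positive frequency.

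The first criterion contains Shearer's optimality theorem. The second assumes no convergence.

Every permutation is locked in with positive probability (Theorem 2). When there are spare signals, lock-in uses only the first $N$. When there are too few, it serves the first $M$ states regardless of their probabilities. So for $N>M$, Model B can be suboptimal unless the most probable states come first.

**Rates** In a square game that locks in, the number of failures in $n$ games is asymptotic to $\Lambda\log n$ (Theorem 2). If it does not lock in, the lower limit of its failure probability is at least $p_{\min}^2/12$ (Theorem 3). Theorem 3 also bounds the probability of never locking in by a multiple of the current failure probability. A finite simulation therefore gives information about the infinite future.

**Results with no convergence assumption** Every $2\times2$ game locks in almost surely, for all positive state probabilities and initial counts (Theorem 4). Large square games lock in with probability tending to 1 when state probabilities and initial counts are of order $1/N$ (Theorem 5). This covers equiprobable states with one ball's worth of initial weight spread evenly over each urn. In every game, at most $N+M-1$ of the $NM$ cells keep a non-negligible share of the rewards (Theorem 6).

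## Conclusion

We have removed the convergence assumption from Shearer's $2\times2$ theorem and obtained a high-probability version for large games with nearly uniform parameters of order $1/N$. For all sizes we have characterized lock-in and found its exact error rate. We have not proved his announced almost sure statement for fixed $N\ge3$. By Theorem 3, that statement is equivalent to the failure probability almost surely having lower limit below $p_{\min}^2/12$.

## Appendix: LSG theorems and proofs

Let $s_e^n$ be the number of rewards of cell $e$ in the first $n$ games, and let $\mathcal F_n$ be the history of those games. Let $W_n=\sum_e p_e^n$ be the conditional probability that the next game succeeds. We omit time indices when they are clear. Statements about scenarios (sample paths) hold almost surely.

We write $p_{ij}=q_{ij}\sigma_{ij}\rho_{ij}$ with $q_{ij}=p_i$. An argument that uses only positivity of the constants $q_{ij}$ remains valid when rows and columns are exchanged. Four facts are used throughout.

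(1) Telescoping gives $\sum_j\sigma_{ij}\le1$, $\sum_i\rho_{ij}\le1$ and $V_{ij}=1-\sum_{i'<i}\rho_{i'j}$.

(2) Adapted events occur infinitely often exactly when their conditional probabilities have infinite sum, and their count is then asymptotic to the partial sums. This is Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15).

(3) For every cell,

$$\log c_{ij}^n=\sum_{k<n}\frac{q_{ij}\rho_{ij}^kU_{ij}^k}{C_j^k}+O(1),\qquad \log d_{ij}^n=\sum_{k<n}\frac{q_{ij}\sigma_{ij}^kV_{ij}^k}{D_i^k}+O(1).$$

Indeed, $\sum_{k<n}(c_e^{k+1}-c_e^k)/c_e^k=\log c_e^n+O(1)$. Subtracting $\sum_{k<n}p_e^k/c_e^k$ leaves a martingale with variance at most $\sum_{l\ge0}(c_e^0+l)^{-2}$, and this martingale converges. The same argument applies to $d$.

(4) The first $K$ rows and the first $K$ columns are live. Suppose column $j\le K$ is not. Its entries $c_{ij},d_{ij}$ are then bounded. So $x_{ij}$, $V_{ij}$ and $ny_{ij}$ stay bounded away from 0 for every $i$. Moreover,

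$$\sum_iU_{ij}\ge\sum_i\Big(1-\sum_{j'<j}x_{ij'}\Big)=N-j+1\ge1.$$

Hence $\sum_n\sum_ip_{ij}^n=\infty$, contradicting (2). Rows are symmetric.

By (4), Model B locks in exactly when its live cells form a *matching*, meaning that no two share a row or column.

**Theorem 1** *In every $N\times M$ LSG, the following events coincide almost surely.*

*a) Model B locks in.*

*b) Every $\sigma_{ij}$ and $\rho_{ij}$ converges to 0 or 1.*

*c) For every $i\le K$, $\ \liminf_n\ (p_in)^{-1}\sum_{j\le K}s_{ij}^n>1/2$.*

*d) Every $x_{ij}$ and $y_{ij}$ converges, and the total of every live urn, divided by $n$, has positive lower limit.*

**Proof:** Under a), $x,y,U,V\to1$ on the cells $(i,\pi(i))$. Then $s_{i\pi(i)}\sim p_in$ by (2), and b), c) and d) follow. We prove the three converses.

*Step 1: b) implies a).* By symmetry assume $M\ge N$. We assign distinct rows to columns $1,\ldots,N$ by induction. If row $i$ is assigned to column $j$, we require that $s_{ij}\sim q_{ij}n$ and that every other entry in that row or column be $n^{o(1)}$.

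Suppose the columns before $j\le N$ have been treated. Call their rows *old* and the other rows *new*. An old row $i$, assigned to $j'<j$, has $y_{ij}\to0$ and

$$\sigma_{ij}\le1-x_{ij'}=n^{-1+o(1)}.$$

Since $D_i$ grows linearly, (3) shows that $s_{ij}$ is bounded.

A new row has $U_{ij}\to1$, so b) gives $x_{ij}\to0$ or $1$. If every new row had $x_{ij}\to0$, then $C_j\to\infty$, and the old rows would have $x_{ij}\to0$ too. This is impossible. So some new row $i$ has $x_{ij},\sigma_{ij}\to1$.

Suppose $\rho_{i'j}\to1$ for some $i'\ne i$. Then $i'$ is new and $\rho_{ij}\to0$. The series $\sum_k1/C_j^k$ diverges, so (3) gives $c_{i'j}\to\infty$ and $\log c_{ij}=o(\log c_{i'j})$. This contradicts $x_{ij}\to1$. Thus $\rho_{i'j}\to0$ for all $i'\ne i$, and $V_{ij}\to1$ by (1).

Now $\sigma_{ij}V_{ij}\to1$, while $\sigma_{ij'}\to0$ for $j'\ne j$. By (3), $y_{ij}\to1$. Hence $p_{ij}\to q_{ij}$ and $s_{ij}\sim q_{ij}n$. Both $C_j$ and $D_i$ now grow linearly, so by (3) their other entries are $n^{o(1)}$. This completes the induction.

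Every unassigned cell has $\sigma_{ij}\le n^{-1+o(1)}$, through $x_{ij}$ if $j\le N$ and through $U_{ij}$ otherwise. By (3) it is not live.

*Step 2: c) implies a).* Choose $\kappa\in(1/2,1)$ such that eventually $D_i\ge\kappa p_in$ for all $i\le K$. Summing (3) over such a row and using (1) gives

$$\sum_j\log d_{ij}^n\le\kappa^{-1}\log n+O(1).$$

The largest entry in the row is at least $D_i/M$. So every other entry is $O(n^{1-\beta})$, where $\beta=2-1/\kappa>0$. Counts change by at most 1 per game, so the position $\pi(i)$ of the largest entry is eventually constant. By c), $\pi(i)\le K$.

If $i<i'\le K$ and $\pi(i)=\pi(i')$, then $V_{i'\pi(i)}\to0$. This gives $s_{i'\pi(i')}=o(n)$, a contradiction. So $\pi$ is a permutation, and $C_1,\ldots,C_K$ grow linearly.

A cell off $\pi$ with $j\le K$ has $\rho_{ij}=O(n^{-\beta})$, through $y_{ij}$ if $i\le K$ and through $V_{ij}$ otherwise. By (3) it is not live. If there is a column $j>K$, then $K=N$ and $U_{ij}\le1-x_{i\pi(i)}=O(1/n)$ for every $i$. So that column is not live either.

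*Step 3: d) gives a rest point.* Under d), each $p_e^n$ converges, and $s_e^n/n$ has the same limit $z_e$. Let $S=\{e:z_e>0\}$. If $e\notin S$ and both its urns are live, then $x_e\to0$, so $d_e=n^{o(1)}$ by (3). Then $x_e=n^{-1+o(1)}$, and (3) shows that $d_e$ is bounded. Thus $S$ is the set of live cells.

Fix a set $S$ that is not a matching, and fix the final counts outside $S$. There are countably many such choices, so it suffices to exclude each one.

Put $Z^n=(s_e^n/n)_{e\in S}$. Suppose the other counts have their fixed values and $Z^n$ lies in a compact subset of $(0,\infty)^S$. Then, for $e\in S$,

$$p_e^n=r_e(Z^n)+O(1/n),\qquad r_e(z)=\tilde q_e\,x_ey_eU_eV_e.$$

Here $x,y,U,V$ are computed from the matrix $z$, with zeros outside $S$. The constant $\tilde q_e>0$ absorbs the factors coming from urns that are not live. Any limit of $Z^n$ in $(0,\infty)^S$ is a *rest point*: $r(z)=z$.

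Two cells of $S$ share a row or column, so some $e\in S$ has limiting $\rho_e<1$. Its limiting $\sigma_e$ is positive. Failures therefore have positive limiting probability, and $\sum_ez_e<1$.

*Step 4: at such a rest point, $Dr-I$ has an eigenvalue with positive real part.* This Jacobian is similar to the matrix

$$J_{ef}=\frac{\partial\log(r_e/z_e)}{\partial\log z_f}.$$

Regard $S$ as a bipartite graph on rows and columns. Then $J$ is block diagonal over its components. Restrict to a component with $E\ge2$ edges and $v$ vertices, and write

$$J=J_0+H,\qquad J_0=I-P-Q,\qquad H_{ef}=\frac{\partial\log(U_eV_e)}{\partial\log z_f}.$$

Here $P_{ef}=x_f$ if $e,f$ share a column and $Q_{ef}=y_f$ if they share a row. Their other entries are 0.

Homogeneity gives $J\mathbf1=J_0\mathbf1=-\mathbf1$. The matrix $J_0$ is self-adjoint for the weights $z_e$, so $\operatorname{tr}J_0^2\ge1$. Since $H_{ee}=0$ and the component is connected,

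$$\operatorname{tr}J=E-v\ge-1.$$

If distinct cells $e,f$ share a row or column, then $(J_0)_{ef}<0$ and $H_{ef}\le0$, with $H_{ef}<0$ when $f$ is the earlier cell. If they share neither, then $(J_0)_{ef}=0$ and $H_{ef}\ge0$. Consequently,

$$\operatorname{tr}J^2=\sum_{e,f}J_{ef}J_{fe}>\operatorname{tr}J_0^2\ge1.$$

Remove one eigenvalue $-1$ of $J$. The remaining ones satisfy $\sum\lambda\ge0$ and $\sum\lambda^2>0$. If none had positive real part, the first inequality would make them all purely imaginary, contradicting the second.

*Step 5: these rest points are not limits.* Avoidance of unstable rest points is a classical principle (Pemantle, 1990; Benaïm, 1999; Raimond & Tarrès, 2023). We include a proof because our rest points need not be isolated.

Fix a rest point $z$ with $\sum_ez_e<1$ and let $B=Dr(z)-I$. Choose $\alpha>0$ below the largest real part of an eigenvalue of $B$ and different from all the real parts. Solve Lyapunov's equation on the stable and unstable subspaces of $B-\alpha I$. This gives a quadratic form $Y(u)=u^TGu$, positive somewhere, with $G$ symmetric and

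$$2u^TGB'u\ge2\alpha Y(u)+|u|^2$$

for all $B'$ near $B$. Take a closed ball $\mathcal B\subset(0,\infty)^S$ around $z$ on which this holds for $B'=Dr-I$, and on which coordinates sum to less than 1. Countably many interiors of such balls cover the rest points in question.

Say that a scenario *stays* while $Z^k\in\mathcal B$ and the counts outside $S$ have their fixed values. Suppose that, with positive probability, the scenario eventually stays and converges to an interior point of $\mathcal B$. Lévy's 0–1 law then gives deterministic states at times $n\to\infty$ from which the probability of staying forever tends to 1. Their values $Z^n$ converge to an interior rest point $\bar z$.

Run two independent copies from the state at time $n$, stopping when either fails to stay. Their difference $\Delta^k=Z^k-\tilde Z^k$ satisfies

$$\Delta^{k+1}-\Delta^k=\frac{B_k\Delta^k+\xi^{k+1}+O(1/k)}{k+1}.$$

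Here $B_k$ averages $Dr-I$ over a segment in $\mathcal B$, and the $\xi^k$ are bounded martingale differences.

By Doob's and Gronwall's inequalities, both copies remain within $o(1)$ of $\bar z$ on $[n,2n]$, in probability. On that interval $B_k\to Dr(\bar z)-I$, and the conditional covariance of $\xi^{k+1}$ tends to $2(\operatorname{diag}\bar z-\bar z\bar z^T)$. This matrix is positive definite because $\sum_e\bar z_e<1$. By the martingale central limit theorem, $\sqrt n\,\Delta^{2n}$ has a nondegenerate Gaussian limit.

Put $Y_k=Y(\Delta^k)$. For a constant $b$ independent of $n$,

$$Y_{k+1}-Y_k\ge\frac{2\alpha Y_k+|\Delta^k|^2+\zeta_{k+1}}{k+1}-\frac b{k^2},$$

where $\zeta_{k+1}$ is a martingale difference with $|\zeta_{k+1}|\le b|\Delta^k|$. Let

$$X_m=\sum_{k=2n}^{m-1}\frac{|\Delta^k|^2+\zeta_{k+1}}{k+1}.$$

Hoeffding's lemma shows that $\exp(-nX_m/b^2)$ is a supermartingale. So, given the past at time $2n$, we have $\inf_mX_m\ge-b^2/n$ with probability at least $1/2$. The Gaussian limit shows that $Y_{2n}\ge(b^2+b+1)/n$ with probability bounded away from 0.

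On these two events, as long as both copies stay,

$$Y_m\ge\frac1n+\sum_{k=2n}^{m-1}\frac{2\alpha Y_k}{k+1}.$$

If both stayed forever, then $Y_m\to\infty$, which is impossible in $\mathcal B$. So one copy fails to stay with probability bounded away from 0, a contradiction. Thus d) implies a). ■

**Theorem 2** *In every $N\times M$ LSG, Model B locks in to each permutation $\pi$ of $\{1,\ldots,K\}$ with positive probability. On that event, almost surely,*

$$\sum_{i\le K}\Big(p_i-\sum_jp_{ij}^n\Big)\sim\frac\Lambda n,$$

*and the number of failures in states $1,\ldots,K$ during the first $n$ games is asymptotic to $\Lambda\log n$. In terms of the final counts off $\pi$,*

$$\Lambda=\sum_{i\le K}\Bigg[\sum_{i'\ne i}c_{i'\pi(i)}+\sum_{j\ne\pi(i)}d_{ij}+\sum_{j<\pi(i)}\frac{p_i\,c_{ij}}{p_{\pi^{-1}(j)}}+\sum_{i'<i}\frac{p_i\,d_{i'\pi(i)}}{p_{i'}}\Bigg].$$

**Proof:** On lock-in, $C_{\pi(i)}\sim D_i\sim p_in$. At cell $(i,\pi(i))$, the four sums in the bracket are the limits of $p_in$ times $1-x$, $1-y$, $1-U$ and $1-V$. Every cell off $\pi$ has $\sigma_e,\rho_e=O(1/n)$, so $p_e=O(n^{-2})$. This gives the displayed asymptotic, and (2) gives the number of failures.

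For positivity, modify the process by discarding all rewards off $\pi$. Each $p_{i\pi(i)}$ is then nondecreasing, so the counts on $\pi$ grow linearly. A reward is discarded with conditional probability $O(n^{-2})$, so only finitely many are discarded. Hence there is a reward matrix supported on $\pi$ from which, with positive probability, none is discarded. The original process reaches that matrix with positive probability. ■

For a square game and a permutation $\pi$, define

$$\Phi=\sum_{(i,j):\,j\ne\pi(i)}\Big(\frac{c_{ij}}{c_{\pi^{-1}(j)j}}+\frac{d_{ij}}{d_{i\pi(i)}}\Big).$$

**Theorem 3** *Let $N=M$.*

*a) If $c_{i\pi(i)}^n,d_{i\pi(i)}^n\ge1$ for all $i$, then $\mathbb P(\text{no lock-in}\mid\mathcal F_n)\le3\Phi_n/p_{\min}$.*

*b) If every urn has total at least 2 at time $n$, then $\mathbb P(\text{no lock-in}\mid\mathcal F_n)\le12(1-W_n)/p_{\min}^2$.*

*c) Almost surely, either Model B locks in or $\liminf_n(1-W_n)\ge p_{\min}^2/12$.*

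**Proof:** *Step 1.* We use the ratio calculation of Shearer (2025), which follows Beggs (2005). If $e$ is off $\pi$ and $f$ is the cell of $\pi$ in the same column $j$, then

$$\mathbb E\Big[\frac{c_e^{n+1}}{c_f^{n+1}}\Bigm|\mathcal F_n\Big]=\frac{c_e}{c_f}\Big(1+\frac{p_e}{c_e}-\frac{p_f}{c_f+1}\Big).$$

We have $y_e\le\Phi$. Also $x_fy_fU_fV_f\ge1-\Phi$, because the deficits of the four factors are bounded by disjoint groups of terms of $\Phi$. Therefore

$$\frac{p_e}{c_e}\le\frac\Phi{C_j},\qquad\frac{p_f}{c_f+1}\ge\frac{p_{\min}(1-\Phi)}{2C_j}.$$

The drift is nonpositive when $\Phi\le p_{\min}/3$, and the same holds for the ratios of $d$. So $\Phi$, stopped on exceeding $p_{\min}/3$, is a nonnegative supermartingale. It exceeds that level with probability at most $3\Phi_n/p_{\min}$. Otherwise $p_{i\pi(i)}\ge5p_i/6$ forever, and Theorem 1c) gives lock-in. This proves a).

*Step 2.* Put $\epsilon_i=1-\sum_j\sigma_{ij}\rho_{ij}$ and $\epsilon=\sum_i\epsilon_i$, so that $\epsilon\le(1-W_n)/p_{\min}$. We may assume $\epsilon\le1/8$, since b) is otherwise trivial.

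By (1), each row has a cell $(i,\pi(i))$ with $y\ge\rho\ge1-\epsilon_i$, and $\pi$ is a permutation. The other cells in the row have $\rho\le\epsilon_i$, so $x_{i\pi(i)}\ge\sigma_{i\pi(i)}\ge1-2\epsilon_i$. Hence the counts on $\pi$ are at least 1, and $\Phi\le3\epsilon/(1-2\epsilon)\le4\epsilon$. Now a) gives b).

*Step 3.* By (4), b) applies at all large times. On the event of no lock-in, its left side tends to 1 by Lévy's 0–1 law. This gives c). ■

**Theorem 4** *In every $2\times2$ LSG, Model B locks in almost surely.*

**Proof:** We use a continuous-time embedding in the manner of Rubin (see Davis, 1990). Reward cell $e$ at rate $R_e=C_1D_1p_e$. This does not change the law of the sequence of rewarded cells. The rates are

$$R_{11}=p_1c_{11}d_{11},\qquad R_{22}=p_2c_{11}d_{11}x_{22}y_{22},$$
$$R_{12}=p_1c_{21}d_{12}x_{12},\qquad R_{21}=p_2c_{21}d_{12}y_{21}.$$

Diagonal rates are nondecreasing in diagonal counts and nonincreasing in off-diagonal counts. The reverse holds for off-diagonal rates.

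The count $s_{11}$ is an autonomous birth process. It explodes at a finite time $\xi+T'$, where $\xi$ is its first, exponential, waiting time. Construct the other counts from independent unit Poisson processes on $[0,\infty)^2$: cell $e$ is rewarded at each point $(t,u)$ of its process with $u\le R_e(t-)$. The construction ends when infinitely many rewards have occurred.

Let $F$ be the event that $s_{11}$ and $s_{12}+s_{21}$ both become infinite. Fix all randomness except $\xi$, and suppose $F$ occurs for one value $\xi$. That run ends at time $\xi+T'$.

Replace $\xi$ by $\xi'<\xi$. This can only increase $s_{11}$. By induction over jumps, the new run has diagonal counts at least as large, and off-diagonal counts at most as large, as the old run. It ends by time $\xi'+T'$, when the old counts are still finite. So $F$ fails for $\xi'$. Thus $F$ occurs for at most one value of $\xi$, and Fubini's theorem gives $\mathbb P(F)=0$.

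If $s_{12}+s_{21}$ stays finite, the live cells are diagonal. If $s_{11}$ stays finite, so does $s_{22}$, by (2) and the bound $p_{22}\le(p_2/p_1)p_{11}$. In both cases the live cells form a matching. ■

**Theorem 5** *Fix $A\ge1$. Let $N=M$, and suppose that all $Np_i$, $Nc_{ij}^0$ and $Nd_{ij}^0$ lie in $[1/A,A]$. Then the probability of lock-in tends to 1 as $N\to\infty$, uniformly over these parameters.*

**Proof:** Play games at the times of a Poisson process of rate $N$, up to time $T=N^6$. Implied constants depend only on $A$. The letter $L$ denotes a fixed power of $\log N$, which may increase from one occurrence to the next.

Regard urns as vertices and cells as edges. The *mass* of vertex $v$ is $m_v=1+\sum_{e\ni v}s_e$, which is comparable to its urn total. An edge is *born* at its first reward. An unborn edge has $x,y\le A^2/N$, so unborn edges together contribute a factor bounded away from 0 to $U_eV_e$. While born edges form paths, the reward rate of $e=uv$ is therefore comparable to

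$$\frac{s_e^2+N^{-2}}{m_um_v}\prod_g\frac{m_{w(g)}-s_g}{m_{w(g)}}.\tag{5}$$

The product is over born edges $g$ that precede $e$ in its row or column, and $w(g)$ is the end of $g$ not on $e$.

In the graph of born edges, we call three kinds of birth *legal*.

- Two isolated vertices are joined, forming a *pair*.
- An isolated vertex is joined to a pair, forming a *fork*. A fork has a *center* and two *tips*. Its edges and tips are *early* and *late*, according to their order at the center.
- A tip $v$ is joined to a vertex $u$ that is isolated or is a tip of another fork. Just before the birth, $m_um_v\le N^{-1/2}m_w$ must hold for the center $w$ of each fork involved.

The third kind forms a *chain*, which is a path of three or five edges. It consists of the *new* edge, the *middle* edges adjacent to it, and the remaining *outer* edges.

The estimates in Steps 1–4 hold with probability $1-o(1)$ until time $T$ or the first illegal birth. Whenever we take an expectation, we also stop at the first failure of an earlier estimate.

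*Step 1: waiting times.* At most $N^8$ games are played. The integrated rate of an edge between successive rewards is a mean-one exponential variable. By a union bound, all of these are at most $\log^2N$. So a wait during which the rate is at least $r$ lasts at most $L/r$.

By (1) and (5), the reward rate at each vertex and the total birth rate are $O(1)$. Hence $m_v(t)\le L(1+t)$, and each unit time interval contains at most $L$ births.

*Step 2: pairs and forks.* A pair's edge has rate of order 1. A fork's early edge, with $k$ rewards and center $w$, has rate of order $k/m_w$. A fork thus spends time at most $L\sum_{k\le z}z/k\le Lz$ with $m_w\le z$.

Let $t_v$ be the time of the first birth at $v$. While $v$ lies in a pair or is the center of a fork, it follows that

$$m_v(t)\ge\frac{1+t-t_v}L,\qquad\int\frac{dt}{m_v}\le L.\tag{6}$$

By (5) and (6), a vertex in a pair receives another edge with probability at most $L/N$. By Markov's inequality, at most $L$ forks are ever formed. Together with (6) and the bound on births per unit time, this gives

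$$\sum_{v\text{ not isolated}}\frac1{m_v}\le L.\tag{7}$$

The numbers of isolated rows and isolated columns differ by at most the number of forks. So while there are $k\ge L$ isolated vertices, pairs form at rate at least a constant times $k^2/N^2$. The time spent at each such $k$ is at most $LN^2/k^2$. Summing these times and using (7), we obtain

$$\sum_v\frac1{m_v(t)}\le L\Big(1+\frac{N^2}t\Big).\tag{8}$$

By (5), (6) and (8), the expected number of forks formed after time $N^{1.1}$ is at most $LN^{-0.1}$. We may assume there are none.

*Step 3: late tips have mass at most $N^{1.3}$.* In a fork, let $k$ and $\ell$ be the reward counts of the early and late edges. Let $h$ be the late edge's rate divided by $\ell$. By (5), $h$ is at most a constant times $k^{-2}$ times the early edge's rate.

Given the past at the fork's formation, $\int h\,dt$ is therefore bounded by a constant times $X=\sum_{k\ge1}\xi_k/k^2$, where the $\xi_k$ are independent mean-one exponentials. We have $\mathbb Ee^{X/2}<\infty$, and $\ell\exp(-\int h\,dt)$ is a nonnegative local martingale. So, for some $\gamma>0$, the probability that $\ell$ grows by a factor above $N^{0.1}$ while the fork lasts is $O(N^{-\gamma})$.

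Initially $\ell\le LN^{1.1}$, and there are at most $L$ forks. This proves the claim. A tip used in a legal birth is the lighter tip of its fork, so it also has mass at most $N^{1.3}$.

*Step 4: chains.* Suppose a chain is formed at time $t_0$ by the edge $e=uv$. Let $a$ and $b$ be the masses of $u$ and $v$ just before. Follow the chain until a middle edge doubles its reward count.

Until then each middle edge has at most $2ab$ rewards, while each former center has mass at least $N^{1/2}ab$. So the product in (5) for $e$ is of order 1. When $s_e=k$, the rate of $e$ is at least a constant times $k^2/((a+k)(b+k))$. The time spent with $s_e\le k$ is thus at most $L(ab+k)$. Once $s_e\ge ab$, the outer edges have rates of order 1. Consequently,

$$s_f(t_0+t)\ge t/L\quad\text{for }t\ge Lab,\text{ if }f\text{ is new or outer}.\tag{9}$$

A middle edge $g=vw$, with $w$ its former center, has rate $O(s_g^2/(m_vm_w))$. By (9), $s_g/m_v\le\min(1,Lab/t)$. Its expected increase is therefore at most a constant times

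$$\frac{s_g(t_0)}{N^{1/2}ab}\int_0^T\min(1,Lab/t)\,dt\le LN^{-1/2}s_g(t_0).$$

By Markov's inequality and a union bound, no middle edge doubles. Every vertex of the chain has mass at least $\min(a,b)$, so (9) gives, for each such vertex $v'$,

$$\int\frac{dt}{m_{v'}}\le L\max(a,b)\tag{10}$$

over the life of the chain.

*Step 5: there is no illegal birth.* An edge $uv$ is born at rate $O(N^{-2}/(m_um_v))$. We integrate this rate over the four possible kinds of illegal birth.

- Births joining a pair to a non-isolated vertex contribute at most $L/N$, by (6) and (7).
- Births at the center of a fork contribute at most $L/N$, by (6) and the bound on the number of forks.
- At a tip with center $w$, each partner violating the mass condition has rate $O(N^{-3/2}/m_w)$. By (6), these births contribute at most $LN^{-1/2}$.
- Births at a given chain contribute at most $L\max(a,b)(N^{-2}+1/t_0)$, by (8) and (10). Step 3 gives $\max(a,b)\le N^{1.3}$. Legality gives $ab\le LN^{-1/2}(1+t_0)$, which also forces $t_0\ge1$. All chains together thus contribute at most $LN^{-1/2}$.

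So an illegal birth before $T$ has probability $o(1)$.

*Step 6: a signaling system forms.* From time $N^3$ on, there are at most $L$ isolated vertices and forks. Every fork's center has mass at least $N^3/L$.

Pairs and chains have equally many rows and columns. So if any isolated vertex or fork remains, one such component has a surplus row and another has a surplus column. Take the isolated vertex or late tip of each. By (5) and Step 3, the edge between them is born at rate at least a constant times $N^{-4.6}$. Its birth removes two such components, and no legal birth increases their number. With probability $1-o(1)$, none remains at time $N^5$.

At time $T$, the pair, new and outer edges form a permutation. Each has at least $T/L$ rewards, by (6) and (9). All counts off this permutation sum to at most $LN^{1.3}$. Hence $\Phi\le LN^{1.3}/T$. Since $p_{\min}\ge1/(AN)$, Theorem 3a) completes the proof. ■

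**Theorem 6** *In every $N\times M$ LSG, almost surely*

$$\prod_ec_e^n=o\big(n^{N+M-1}(\log n)^{2NM}\big).$$

*In particular, for each $\epsilon>0$ and all large $n$, at most $N+M-1$ cells have $s_e^n\ge\epsilon n$.*

**Proof:** For a reward matrix $s$, let $g(s)$ be the expected number of games played from $s$, and put

$$\mu(s)=\frac{\prod_jC_j\prod_iD_i}{\prod_ec_ed_e}.$$

The product $\mu(s)p_e(s)$ does not depend on $s_e$. Indeed, the counts and urn totals of $e$ cancel, while $U_e$ involves only earlier columns and $V_e$ only earlier rows. For $s\ne0$,

$$g(s)\sum_ep_e(s)=\sum_{e:\,s_e\ge1}g(s-\mathbf1_e)\,p_e(s-\mathbf1_e).$$

Induction on $\sum_es_e$ now gives $g(s)\le g(0)\mu(s)/\mu(0)$. Let

$$\phi(s)=\frac1{\prod_jC_j\prod_iD_i}\prod_e\frac{c_e}{\log^2(2+s_e)}.$$

Then $\sum_s\mu(s)\phi(s)<\infty$, so $\sum_n\phi(s^n)<\infty$ almost surely. Counts are nondecreasing and $O(n)$. Hence the sum of $\phi(s^k)$ over $n\le k\le2n$, which tends to 0, is at least a constant times $n^{1-N-M}(\log n)^{-2NM}\prod_ec_e^n$. ■
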